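# Spectral consistency of the transport graph behind distributionally robust mode estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

The distributionally robust mode estimator of Fonseca, Junca and Avella solves one optimal transport problem at each observation and keeps only the optimal values. We ask what the optimal plans estimate. They form a weighted graph on the sample, and we prove that its Laplacian recovers the spectrum of the Langevin operator of the unknown density on all of $\mathbb R^d$, $d\ge2$. For a class of densities containing every finite Gaussian mixture, the Wasserstein radius $n^{-1/2}$ gives each eigenvalue with error $n^{-2/(d+2)+o(1)}$. No observation is removed and no eigenvalue is discarded. If the radius is any other negative power of $n$, every eigenvalue of fixed index tends to zero. We also locate both ends of the range of admissible radii.

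## 1 Introduction

Spectral clustering and diffusion maps describe a sample through the first eigenvectors of a neighborhood graph. When the density has unbounded support, a few extreme observations can produce small eigenvalues unrelated to the distribution, and the first eigenvectors then describe only those observations. We show that a graph arising in mode estimation avoids this difficulty.

Let $X_1,\dots,X_n$ be an i.i.d. sample from a distribution $\mathbb P$ on $\mathbb R^d$ with density $f=e^{-V}$. Fonseca, Junca and Avella estimate the mode by the observation near which the most mass can be gathered, at a Wasserstein cost of at most $\varepsilon$. For each $i$, their optimization determines the fraction $\pi_{ij}$ of observation $j$ that is moved to $X_i$. The estimator uses only the row sums of $(\pi_{ij})$. What does the whole matrix estimate, and for which radii?

The answer is the Langevin operator

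$$\mathcal L=-\Delta+\nabla V\cdot\nabla\qquad\text{on }L^2(f).\tag{1}$$

Its spectral gap is the inverse of the Poincaré constant of $\mathbb P$, and its first eigenfunctions describe the clusters of $\mathbb P$. Our contributions are the following.

- With $\varepsilon=n^{-1/2}$, the $k$-th eigenvalue of the graph Laplacian converges to the $k$-th eigenvalue of $\mathcal L$ at rate $n^{-2/(d+2)+o(1)}$. Eigenvectors converge in energy norm at rate $n^{-1/(d+2)+o(1)}$.
- In every dimension $d\ge2$, the exponent $1/2$ is the only one that gives consistency.
- We find the exact upper restriction on $\varepsilon$ and the order of the lower one. For Gaussian mixtures we also find the lower constant.

### 1.1 Related literature

Fonseca, Junca and Avella list a modification of spectral clustering among their contributions, but their text does not define or analyze it. We do not claim that our graph is the one they intended. The optimization at a single point is the optimistic likelihood of Nguyen et al. (2019), and is closely related to the distance to a measure of Chazal et al. (2011). Zhang et al. (2023) build a different graph from a single regularized transport problem. Radii of order $n^{-1/2}$ arise in Blanchet et al. (2019) from a central limit theorem, whereas here they are forced by the extreme observations.

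Spectral convergence of graph Laplacians is well developed for densities bounded below on a compact set (García Trillos and Slepčev, 2018; García Trillos et al., 2020; Calder and García Trillos, 2022; Armstrong and Venkatraman, 2023). For variable bandwidths, Ting et al. (2010) identify the limit operators, and Berry and Sauer (2019) study spectra through Rayleigh quotients. Berry and Harlim (2016) propose variable bandwidths specifically for unbounded supports. They prove pointwise error bounds and leave spectral convergence open.

The closest result we know is that of Ding and Hu (2025), for fixed-radius graphs on a single Gaussian distribution. They approximate the eigenvalues of the operator weighted by $f^2$ at any rate $n^{-a}$ with $a<2/(d+6)$, after skipping a random number of graph eigenvalues. For the transport graph we obtain a faster rate, skip nothing, and allow mixtures and non-Gaussian tails. Estimators that do not use a graph are also available, for example that of Pillaud-Vivien et al. (2020) for the spectral gap.

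Our interpolation kernel is that of Burago et al. (2014). The principle that eigenvalue errors are quadratic in residuals goes back to Temple and Kato (see Kato, 1949). The scale of the gaps between extreme Gaussian observations was found by Penrose (1998). The main new ingredient is an inequality that controls all extreme observations through their transport budgets (Lemma A.3).

### 1.2 Outline

Section 2 recalls the optimization problem, and Section 3 defines the graph. Section 4 states the results. Their proofs are in the Appendix.

**Notation:** The Euclidean norm is $|\cdot|$, the ball with center $x$ and radius $r$ is $U(x,r)$, and $\widehat{\mathbb P}_n$ is the empirical distribution. "W.h.p." means with probability tending to one. A bound $n^{a+o(1)}$ stands for the bound $n^{a+\theta}$ for each fixed $\theta>0$. Positive constants $c,C$ may change from line to line and do not depend on $n$. On $\mathbb R^n$ we use $\langle u,v\rangle_n=\frac1n\sum_iu_iv_i$, and we identify a function $\varphi$ with the vector $(\varphi(X_i))_i$. The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(f)$.

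## 2 The distributionally robust mode problem

We use the 2-Wasserstein distance. With the uniform spherical kernel of radius $h$, the score that Fonseca, Junca and Avella give to $x$ is proportional to the supremum of $\mathbb Q(U(x,h))$ over the Wasserstein ball. Their numerical example uses a very small $h$, and we work with the limit $h\downarrow0$:

$$\widehat J^{(x)}(\varepsilon)=\sup\{\mathbb Q(\{x\}):W_2(\mathbb Q,\widehat{\mathbb P}_n)\le\varepsilon\}.\tag{2}$$

We call $B=n\varepsilon^2$ the *budget*, and $|X_j-X_i|^2$ the *cost* of $j$ for $i$. Almost surely, these costs are distinct for each $i$. The following reformulation is known (Nguyen et al., 2019; compare Theorem 4.2 of Fonseca, Junca and Avella).

**Proposition 2.1.** *We have $n\widehat J^{(X_i)}(\varepsilon)=1+\sum_j\pi_{ij}$, where $\pi_{ii}=0$ and, for $j\ne i$,*

$$\pi_{ij}=\min\Bigg\{1,\ \frac{\big(B-\sum_{m:\,|X_m-X_i|<|X_j-X_i|}|X_m-X_i|^2\big)_+}{|X_j-X_i|^2}\Bigg\}.\tag{3}$$

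*Proof.* Moving mass $p_j/n$ from each $X_j$ to $X_i$ is feasible exactly when $0\le p_j\le1$ and $\sum_jp_j|X_j-X_i|^2\le B$. The total mass is largest when the cheapest observations are taken first. □

## 3 The optimal plans as a graph

**Definition 3.1** (Transport graph). *There is an edge from $i$ to $j$, of weight $\pi_{ij}$, whenever $\pi_{ij}>0$. The Laplacian of this graph is*

$$(\mathcal L_nu)_i=\frac dB\sum_j(\pi_{ij}+\pi_{ji})(u_i-u_j),$$

*and its eigenvalues are $0=\lambda_{0,n}\le\lambda_{1,n}\le\cdots$.*

The mode estimator is thus the vertex of largest out-degree. We write

$$e_i(u,v)=\frac dB\sum_j\pi_{ij}(u_j-u_i)(v_j-v_i),\qquad \mathcal E_n(u,v)=\langle u,\mathcal L_nv\rangle_n=\frac1n\sum_ie_i(u,v).$$

We omit a repeated argument and set $\|u\|_*^2=\|u\|_n^2+\mathcal E_n(u)$. Formula (3) shows that $\pi_{ij}$ is nondecreasing in $B$, that each row has at most one entry in $(0,1)$, and that

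$$\sum_j\pi_{ij}|X_j-X_i|^2\le B,\tag{4}$$

with equality unless $\pi_{ij}=1$ for all $j\neq i$. In particular, $e_i(\varphi)\le d\operatorname{Lip}(\varphi)^2$ at every observation, however isolated.

If the neighbors of $X_i$ are close and evenly spread around it, equality in (4) suggests $e_i(\varphi)\approx|\nabla\varphi(X_i)|^2$. This points to the form $\mathcal E(\varphi,\psi)=\int\nabla\varphi\cdot\nabla\psi\,f$ of the operator (1). In the bulk of the sample, the heuristic applies whenever $n^{-1/2-1/d}\ll\varepsilon\ll1$. We will see that the tails exclude almost all of this range.

## 4 Consistency

**Assumption 4.1.** *We have $d\ge2$ and $V\in C^3(\mathbb R^d)$. The second and third derivatives of $V$ grow at most polynomially, and for some $\alpha>1$,*

$$x\cdot\nabla V(x)\ge c|x|^\alpha-C,\qquad|\nabla V(x)|\le C(1+|x|)^{\alpha-1}.$$

This covers finite mixtures of nondegenerate Gaussians, and smooth positive densities with Subbotin tails of exponent $\alpha>1$. We define $\mathcal L$ through the form $\mathcal E$ on $\mathcal H=\{v:v,|\nabla v|\in L^2(f)\}$. By Lemma A.1, it has eigenvalues $0=\lambda_0<\lambda_1\le\cdots\to\infty$ and an orthonormal basis of eigenfunctions $\varphi_0,\varphi_1,\dots$.

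**Definition 4.1** (Tail slopes). *A number $\kappa>0$ is a lower slope if there is a constant $C$ such that every sufficiently large $x$ has a unit vector $\xi$ with*

$$V(x+t\xi)\le V(x)-\kappa V(x)^{1-1/\alpha}t+C\qquad(0\le t\le1).$$

*It is an upper slope if $|\nabla V|\le\kappa V^{1-1/\alpha}$ at all sufficiently large points of some nonempty open cone. Let $\kappa_-$ be the supremum of the lower slopes and $\kappa_+$ the infimum of the upper slopes.*

Assumption 4.1 gives $0<\kappa_-\le\kappa_+<\infty$. From now on $\varepsilon=\varepsilon_n$ is deterministic, and

$$\ell=(\log n)^{1-1/\alpha},\qquad L=\log\log n,\qquad b=B\ell^2=n\varepsilon^2\ell^2.$$

**Theorem 4.1.** *Suppose that Assumption 4.1 holds and that*

$$\liminf_{n\to\infty}\frac{\sqrt b}{L}>\frac{d-1}{2\kappa_-},\qquad\log b=o(\ell).\tag{5}$$

1. *For every fixed $k$, w.h.p. $|\lambda_{k,n}-\lambda_k|\le n^{-2/(d+2)+o(1)}$.*
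2. *Let $\varphi$ be an eigenfunction of $\mathcal L$ with eigenvalue $\lambda$. Let $\Pi_n$ be the orthogonal projection onto the eigenvectors of $\mathcal L_n$ with indices in $\{k:\lambda_k=\lambda\}$. Then w.h.p. $\|\varphi-\Pi_n\varphi\|_*\le n^{-1/(d+2)+o(1)}$.*

For example, if $\lambda_1$ is simple, the eigenvector used for spectral bipartition converges to $\varphi_1$, up to sign and normalization. Both restrictions in (5) are needed.

**Theorem 4.2.** *Suppose that Assumption 4.1 holds.*

1. *If $\limsup\sqrt b/L<(d-1)/(2\kappa_+)$, then for every fixed $k$, w.h.p. $\lambda_{k,n}=0$.*
2. *If $\varepsilon\to0$ and $\liminf(\log B)/\ell>0$, there is a constant $C$ such that for every fixed $k$, w.h.p. $\lambda_{k,n}\le C(\ell/\log B)^2$.*

We call the graph *consistent* if $\lambda_{k,n}\to\lambda_k$ in probability for all $k$. The bound $\lambda_{k,n}\le4d/\varepsilon^2$ always holds, and $\lambda_k\to\infty$. Passing to subsequences, we conclude that consistency requires $(\log B)_+=o(\ell)$.

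**Corollary 4.2.1.** *Under Assumption 4.1, let $\varepsilon=an^{-\gamma}$ with $a,\gamma>0$. If $\gamma=1/2$, the conclusions of Theorem 4.1 hold. If $\gamma\ne1/2$, then $\lambda_{k,n}\to0$ in probability for every $k$.*

Hence $\varepsilon=n^{-1/2}$ works without knowledge of $f$ or $\alpha$.

**Corollary 4.2.2.** *Let $f$ be a finite mixture of nondegenerate Gaussians, and let $\sigma^2$ be the largest eigenvalue among their covariance matrices. Put*

$$\varepsilon_n^*=\frac{(d-1)\,\sigma\log\log n}{\sqrt{8n\log n}}.$$

*If $\limsup\varepsilon/\varepsilon_n^*<1$, the graph is not consistent. If $\liminf\varepsilon/\varepsilon_n^*>1$, it is consistent if and only if $\log(n\varepsilon^2)=o(\sqrt{\log n})$.*

For the standard Gaussian, $\sqrt n\,\varepsilon_n^*$ is asymptotically half the connectivity radius found by Penrose (1998). The reason is that the transport graph has no isolated vertices, and the obstruction is an isolated pair.

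### 4.1 Remaining questions

For $d=2$, the eigenvalue exponent is optimal among all estimators: even in the family $N(0,\sigma^2I)$, the value $\lambda_1=\sigma^{-2}$ cannot be estimated faster than $n^{-1/2}$. We do not claim optimality for $d\ge3$. We also leave open the behavior at the lower threshold, its constant when $\kappa_-<\kappa_+$, and the case $\alpha\le1$.

## A Proofs of Lemmas and Theorems

### A.1 Preliminaries

Assumption 4.1 gives $V(x)\asymp|x|^\alpha$ and $\partial_rV(x)\ge c|x|^{\alpha-1}$ for large $x$. High sublevel sets of $V$ are therefore star-shaped about the origin, and their boundaries are radial graphs. Also, $\int f^s<\infty$ for all $s>0$, so $\mathbb P(V>a\log n)\le n^{-a+o(1)}$.

Let $D=U(0,C(\log n)^{1/\alpha})$ contain all points within distance 2 of $\{V\le2\log n\}$. W.h.p. the latter set contains the sample. On $D$ we have $|\nabla V|\le C\ell$. Fix a grid of cubes of diameter $1/\ell$, and call those meeting $D$ *grid cubes*. There are at most $C(\log n)^d$ of them. Let $R_i$ be the length of the longest edge leaving $i$.

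**Lemma A.1.** *Let $R$ be large and let $\Omega$ be star-shaped about the origin. If $v$ is Lipschitz on $\Omega$ or belongs to $\mathcal H$, and $v=0$ on $U(0,R)$, then*

$$\int_\Omega v^2f\le CR^{2-2\alpha}\int_\Omega|\nabla v|^2f.\tag{6}$$

*The operator $\mathcal L$ has compact resolvent. Each eigenfunction and its derivatives up to order three are $O(e^{\theta|x|^\alpha})$ for every $\theta>0$. In particular, they are bounded by $n^{o(1)}$ on $D$.*

*Proof.* On a ray, $p(r)=r^{d-1}f(r\xi)$ satisfies $-p'\ge cR^{\alpha-1}p$ for $r\ge R$. Hence

$$cR^{\alpha-1}\int_R^Sv^2p\le-\int_R^Sv^2p'\le2\int_R^S|vv'|p.$$

Cauchy–Schwarz and integration over directions give (6). With Rellich's theorem, this makes the embedding $\mathcal H\subset L^2(f)$ compact.

Let $\mathcal L\varphi=\lambda\varphi$ and $G=e^{\theta|x|^\alpha}$. For small $\theta$ we have $G\in\mathcal H$, and $\mathcal LG\ge c\theta|x|^{2\alpha-2}G\ge\lambda G$ outside a large ball $U(0,R)$. Choose $A$ with $AG>|\varphi|$ on the closure of that ball. Each function $z=(\pm\varphi-AG)_+$ satisfies $\mathcal E(z)\le\lambda\|z\|^2$, so (6) forces $z=0$ if $R$ is large. Interior Schauder estimates on balls of radius $(1+|x|)^{-N}$, with $N$ large, give the bounds on derivatives. □

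When $b\ge cL^2$ and $\log b=o(\ell)$, define the *height* $H$ by

$$nf(x)=b\ell^de^{-H(x)},\qquad H_i=H(X_i),\qquad H_*=\log b+(d+1)L.\tag{7}$$

Then $H=V-\log n+o(\ell)$ and $H_*=o(\ell)$.

**Lemma A.2.** *Suppose that $b\ge cL^2$ and $\log b=o(\ell)$, and fix $0<\kappa<\kappa_-$. W.h.p., for all $i$, equality holds in (4) and*

$$H_i\le H_*,\qquad R_i\le\frac{(H_i)_++C}{\kappa\ell}.$$

*Proof.* The expected number of observations in $D$ of height above $H_*$ is at most $C(\log n)^dbe^{-H_*}\to0$.

For a large constant $\Lambda$, every grid cube meeting $\{H\le-\Lambda\}$ has expected count at least $4b$. By Chernoff's bound and $b\gg L$, w.h.p. they all contain at least $2b$ observations. Suppose that $H(z)\le-\Lambda$ and $|z-X_i|\ge2/\ell$. The observations in the cube of $z$ then have total cost at least $2B$ for $i$. Thus $i$ exhausts its budget, and $R_i\le|z-X_i|+1/\ell$.

If $H_i$ is below a sufficiently negative constant, any $z$ at distance $2/\ell$ will do. Otherwise $V(X_i)=(1+o(1))\log n$. A lower slope larger than $\kappa$ then provides such a $z$ at distance $((H_i)_++C)/(\kappa\ell)\le1$. □

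### A.2 The extreme observations

**Lemma A.3.** *Under (5), there is a constant $H_0$ such that w.h.p., for all $u\in\mathbb R^n$,*

$$\|u\|_n^2\le\frac Cn\sum_{H_i\le H_0}u_i^2+o(1)\,\mathcal E_n(u).$$

*Proof.* **Step 1: counting.** Let $t$ range over $1,2,4,\dots$. By Lemma A.2, there is a constant $K\ge1$ such that $H_i\le2t$ implies $R_i\le Kt/\ell$. Put

$$N(t)=\max_{x\in D}\#\{i:H_i>t,\ |X_i-x|\le Kt/\ell\}.$$

In a fixed ball of radius $2Kt/\ell$, the number $Y$ of observations of height above $t$ is binomial with mean $\mu\le Cbt^de^{-t}$. It satisfies $\Pr(Y\ge y)\le\exp(\mu e^{t/2}-ty/2)$. Choose $y$ so that this bound is $(\log n)^{-d-1}$, and take a union bound over the centers of grid cubes and the $O(L)$ values $t\le H_*$. W.h.p.,

$$tN(t)\le C\big(bt^de^{-t/2}+L\big)$$

for all $t$, since $N(t)=0$ when $t>H_*$.

Let $T$ be the largest power of two not exceeding $\theta b/L$. If $H_0$ is a sufficiently large power of two and $\theta>0$ is a sufficiently small constant, then

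$$\sum_{H_0\le t\le T}t^2N(t)\le Cb\,(e^{-H_0/4}+\theta)\le\frac b{8K^2}.\tag{8}$$

Note that $T\ge cL\to\infty$. Call $i$ *intermediate* if $H_0<H_i\le T$, and *far* if $H_i>T$.

**Step 2: intermediate vertices.** Let $i$ be intermediate, with $t<H_i\le2t$. By equality in (4), its total outgoing weight is at least $b/(K^2t^2)$. By (8), the weight going to far vertices is at most $N(T)\le b/(8K^2T^2)$. Hence the weight $W_i$ going to the other vertices is at least $b/(2K^2t^2)$.

Averaging $u_i^2\le2u_j^2+2(u_i-u_j)^2$ over those vertices gives

$$u_i^2\le2\sum_{j\text{ not far}}\frac{\pi_{ij}}{W_i}u_j^2+\frac{2B}{dW_i}e_i(u).$$

Here $B/W_i\le2K^2H_*^2/\ell^2=o(1)$. For each $j$, (8) also gives

$$\sum_{i\text{ intermediate}}\frac{\pi_{ij}}{W_i}\le\sum_{H_0\le t\le T}\frac{2K^2t^2N(t)}b\le\frac14.$$

Summing over $i$ and moving the intermediate terms to the left, we obtain

$$\sum_{i\text{ intermediate}}u_i^2\le\sum_{H_j\le H_0}u_j^2+o(1)\sum_ie_i(u).\tag{9}$$

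**Step 3: far vertices.** These exist only if $T<H_*$, which forces $b=O(L^2)$. We restrict attention to such $n$. Then $B\to0$, and all edges have length $O(L/\ell)$. By (5), we can fix $\kappa<\kappa_-$ and $0<\delta<1/3$ with

$$\liminf\frac b{L^2}>\frac{(1+\delta)(d-1+\delta)^2}{4\kappa^2}.\tag{10}$$

Fix an integer $M$ with $MT>(d-1+\delta)L$ for large $n$.

W.h.p., any $m\le M$ far vertices within distance $L^2/\ell$ of one another have total height at most $(d-1+\delta)L$. Indeed, the shell $\{0\le H\le H_*\}$ has volume at most $CL(\log n)^{d-1}\ell^{-d}$. By (7), the expected number of offending tuples in it is at most $L^C(\log n)^{d-1}e^{-(d-1+\delta)L}\to0$. In particular, no $M$ far vertices are this close.

Call an edge *strong* if its weight is at least $\delta$. Given a far vertex $i$, let $S$ consist of $i$ and the far vertices reachable from it by strong edges through far vertices. Then $m=|S|<M$, since otherwise a search from $i$ would find $M$ far vertices within distance $O(L/\ell)$.

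Suppose that no strong edge leaves $S$. The lowest vertex of $S$ has height at most $(d-1+\delta)L/m$. Its outgoing weight is at most $m-1+\delta$, because it has at most one fractional edge. Lemma A.2 now gives

$$b\le\frac{m-1+\delta}{\kappa^2}\Big(\frac{(d-1+\delta)L}m+C\Big)^2.$$

Since $(m-1+\delta)/m^2\le(1+\delta)/4$ for every integer $m\ge1$, this contradicts (10).

Each far vertex $i$ therefore has a path of at most $M$ strong edges to a vertex $j$ that is not far. Along it,

$$u_i^2\le2u_j^2+\frac{2MB}{d\delta}\sum_{a\text{ on the path}}e_a(u).$$

Choose one path for each $i$. Any vertex lies on fewer than $M$ of them, since their starting points are far and within $O(L/\ell)$ of it. Summing over $i$ and using (9) completes the proof. □

### A.3 Interpolation

**Lemma A.4.** *Under (5), there is w.h.p. a linear map $\mathcal I:\mathbb R^n\to\mathcal H$ such that, for all $u$,*

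$$\|\mathcal Iu\|^2+\mathcal E(\mathcal Iu)\le C\|u\|_*^2,\qquad\|u\|_n^2\le C\|\mathcal Iu\|^2+o(1)\|u\|_*^2.\tag{11}$$

*Moreover, for each fixed eigenfunction $\varphi$, w.h.p. for all $u$,*

$$|\langle u,\varphi\rangle_n-\langle\mathcal Iu,\varphi\rangle|+|\mathcal E_n(u,\varphi)-\mathcal E(\mathcal Iu,\varphi)|\le n^{-1/(d+2)+o(1)}\|u\|_*.\tag{12}$$

*Proof.* **Step 1: cells.** Let $\omega$ be the volume of the unit ball, and put

$$w(x)=\frac1\ell\Big(\frac{d+2}{d\omega}\,e^{\min\{H(x),H_0\}}\Big)^{1/(d+2)}.$$

Then $w\le C/\ell$ everywhere, and

$$nf(x)\int_{|y|\le w(x)}|y|^2dy=B\qquad\text{if }H(x)\le H_0.\tag{13}$$

On $D$, both $\log f$ and $\log w$ are $C\ell$-Lipschitz.

Tile $\mathbb R^d$ by the maximal dyadic cubes $Q$ whose side is at most $\inf_Qw$. Choose a constant $H_1$ such that every tile meeting $\{H\le H_0\}$ lies in the star-shaped set $\Omega=\{H\le H_1\}$. The tiles meeting $\Omega$ are called *cells*.

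For a cell $Q$ with center $x_Q$, put $w_Q=w(x_Q)$. Its side is comparable to $w_Q$, and

$$\nu_Q:=n\mathbb P(Q)\asymp B/w_Q^2.$$

Let $Q^*=U(x_Q,C_1w_Q)$ and $Q^{**}=U(x_Q,2C_1w_Q)$. We choose the constant $C_1$ so that $Q^*$ contains every $y$ with $|x-y|\le2\max\{w(x),w(y)\}$ for some $x\in Q$. On $Q^{**}$, the functions $f$ and $w$ vary by bounded factors. The balls $Q^*$ have bounded overlap.

**Step 2: concentration.** Put $\eta_Q=w_Q\ell\log n$ and $\tau_Q=\min\{L^{-1/4},\eta_Q\}$. We claim that w.h.p., for every cell,

$$\Big|\sum_jG(X_j)-n\int Gf\Big|\le\tau_Q\nu_Q\tag{14}$$

for all $G=q\mathbf 1_A$. Here $q$ is any polynomial of degree at most two with $|q|\le1$ on $Q^{**}$, and $A\subset Q^{**}$ is any intersection of two sets, each a ball or a cube.

These functions form a VC-subgraph class of index bounded in terms of $d$. For such a class, bounded by one, and i.i.d. points $Y_1,\dots,Y_N$, Theorems 2.6.7 and 2.14.9 of van der Vaart and Wellner (1996) give

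$$\Pr\Big(\sup_G\Big|\sum_j\big(G(Y_j)-\mathbb EG(Y_j)\big)\Big|>t\sqrt N\Big)\le Ce^{-ct^2}.$$

Apply this conditionally on the number of observations in $Q^{**}$, and apply Bernstein's inequality to that number. Then (14) fails for $Q$ with probability at most $Ce^{-c\tau_Q^2\nu_Q}$.

There are at most $n$ cells. At most $C(2^j\log n)^d$ of them have $\ell w_Q\in[2^{-j},2^{1-j})$. The total failure probability is therefore at most

$$Cne^{-cb(\log n)^2}+C\sum_{j\ge-C}(2^j\log n)^de^{-cL^{3/2}4^j}\longrightarrow0.$$

**Step 3: local oscillation.** Let $\bar u_Q$ be the average of $u$ over the observations in $Q^*$, and put

$$s_Q^2=\frac1{\nu_Q}\sum_{X_i\in Q^*}e_i(u).$$

Bounded overlap and (14) give

$$\sum_Q\mathbb P(Q)s_Q^2\le C\mathcal E_n(u),\qquad\sum_Q\mathbb P(Q)\bar u_Q^2\le C\|u\|_n^2.\tag{15}$$

There are at most $C\nu_Q$ observations in $Q^{**}$. Hence, for a small constant $c_1$, we have $\pi_{ij}=1$ whenever $X_i\in Q^*$ and $0<|X_i-X_j|\le4c_1w_Q$.

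Cover $Q^*$ by boundedly many open balls of radius $c_1w_Q$ centered in $Q^*$. By (14), the intersection of each with $Q^*$ holds a number of observations comparable to $\nu_Q$. Any two of these sets that overlap are completely joined, internally and to each other. The variance of $u$ on either set, and the squared difference of the two means, are thus at most $C\nu_Q^{-2}B\sum_{X_i\in Q^*}e_i(u)$. Chaining through the cover gives

$$\sum_{X_j\in Q^*}(u_j-\bar u_Q)^2\le C\nu_Qw_Q^2s_Q^2.\tag{16}$$

**Step 4: proof of (11).** Define

$$\psi_j(x)=\big(w(X_j)^2-|x-X_j|^2\big)_+,\qquad\Psi=\sum_j\psi_j,\qquad\tilde u=\frac1\Psi\sum_ju_j\psi_j.$$

On a cell $Q$, (14) gives $\Psi\asymp B$. Also $\nabla\tilde u=\Psi^{-1}\sum_j(u_j-\tilde u)\nabla\psi_j$ almost everywhere. By (16),

$$|\tilde u-\bar u_Q|\le Cw_Qs_Q,\qquad|\nabla\tilde u|\le Cs_Q\qquad\text{on }Q.\tag{17}$$

Summing (16) and (17) over cells, and using (15) and Lemma A.3, we get

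$$\int_\Omega(\tilde u^2+|\nabla\tilde u|^2)f\le C\|u\|_*^2,\qquad\|u\|_n^2\le C\int_\Omega\tilde u^2f+o(1)\mathcal E_n(u).$$

Let $\chi$ equal one on $\{V\le\frac12\log n\}$ and zero on $\{V\ge\frac23\log n\}$, and be affine in $V$ in between. Then $|\nabla\chi|\le1$ for large $n$. Set $\mathcal Iu=\chi\tilde u$. By (6),

$$\int_\Omega(1-\chi)^2\tilde u^2f\le C\ell^{-2}\|u\|_*^2,$$

and (11) follows.

**Step 5: proof of (12).** Let $M_n=n^{o(1)}$ bound $\varphi$ and its first two derivatives on $D$. Consider the cells contained in $\{V\le\frac12\log n\}$. W.h.p., the complement of their union has measure at most $n^{-1/2+o(1)}$ under both $\mathbb P$ and $\widehat{\mathbb P}_n$. By Cauchy–Schwarz, (4) and (11), it contributes at most $n^{-1/4+o(1)}\|u\|_*$ to each of the four terms in (12). This suffices because $d\ge2$.

Fix one of these cells and drop the subscript $Q$ from $\nu,\eta,s,\bar u$. Here $\mathcal Iu=\tilde u$ and $\eta\to0$ uniformly. On $Q^{**}$, both $f$ and $w$ are constant up to factors $1+O(\eta)$. By (13) and (14), for $X_i\in Q$ and $t\le2$, the observations in $U(X_i,tw_Q)$ have total cost $B(t^{d+2}+O(\eta))$. Hence, for $j\ne i$,

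$$\pi_{ij}=\mathbf 1\{|X_i-X_j|<w(X_j)\},$$

except when $\big||X_i-X_j|/w_Q-1\big|\le C\eta$. By (14), each observation in $Q^*$ belongs to at most $C\eta\nu$ such exceptional pairs.

Put $z_j=u_j-\bar u$ and

$$a_j(x)=\frac dB(X_j-x)\mathbf 1\{|x-X_j|<w(X_j)\}=\frac d{2B}\nabla\psi_j(x).$$

For $x\in Q$, we have $|a_j(x)|\le C/(\nu w_Q)$. Replacing each $w(X_j)$ by $w_Q$ affects only $O(\eta\nu)$ of the indicators. Thus (13), (14) and the symmetry of a ball give

$$\sum_ja_j(x)=O(\eta/w_Q),\qquad\Psi(x)=\frac{2B}d(1+O(\eta)).$$

By (16), $\sum_{X_j\in Q^*}|z_j|\le C\nu w_Qs$. Together with (17), these estimates show that $\nabla\tilde u=\sum_jz_ja_j+O(\eta s)$ on $Q$.

With $v=\nabla\varphi(x_Q)$, we now have

$$\begin{aligned}\sum_{X_i\in Q}e_i(u,\varphi)&=v\cdot\sum_{X_i\in Q}\sum_j(z_j-z_i)a_j(X_i)+O(M_n\eta\nu s)\\&=v\cdot\sum_jz_j\sum_{X_i\in Q}a_j(X_i)+O(M_n\eta\nu s)\\&=n\,v\cdot\int_Q\sum_jz_ja_jf+O(M_n\eta\nu s)\\&=n\int_Q\nabla\varphi\cdot\nabla\tilde u\,f+O(M_n\eta\nu s).\end{aligned}$$

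The first line uses Taylor's formula and the count of exceptional pairs. The second uses the bound on $\sum_ja_j$. The third applies (14) to the coordinates of each $a_j\mathbf 1_Q$, which is allowed because (14) is uniform.

Similarly, by (14), (16) and (17), both $\frac1n\sum_{X_i\in Q}u_i\varphi(X_i)$ and $\int_Q\tilde u\varphi f$ equal

$$\mathbb P(Q)\big[\bar u\,\varphi(x_Q)+O\big(M_n\eta(|\bar u|+s)\big)\big].$$

Finally, (13) gives

$$\sum_Q\eta_Q^2\,\mathbb P(Q)\le n^{-2/(d+2)+o(1)}\int f^{d/(d+2)}.$$

Summing the errors by Cauchy–Schwarz and (15) proves (12). □

### A.4 The energy of an eigenfunction

For a fixed smooth function, equality in (4) gives an error that is the square of the one in (12).

**Lemma A.5.** *Under (5), let $\varphi$ be a fixed finite linear combination of eigenfunctions. Then w.h.p.*

$$|\mathcal E_n(\varphi)-\mathcal E(\varphi)|\le n^{-2/(d+2)+o(1)}.$$

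*Proof.* In computing $\mathcal E_n(\varphi)$, compose $\varphi$ with the projection onto $D$. W.h.p. this changes nothing, and the resulting function is globally $M_n$-Lipschitz with $M_n=n^{o(1)}$.

Let $A=\{V\le\frac23\log n\}$ and $Z=\sum_{X_i\in A}e_i(\varphi)$. The complement of $A$ contributes at most $n^{-2/3+o(1)}$ to $\mathcal E(\varphi)$ and, w.h.p., to $\mathcal E_n(\varphi)$.

On $A$ we have $\ell w\to0$ and $B/w^2\ge n^c$. By (13) and Chernoff's bound, the following statements hold outside an event of probability $O(e^{-n^{c'}})$ for some $c'>0$:

- every $X_i\in A$ exhausts its budget and has $R_i\le2w(X_i)$;
- whenever $V(X_m)\le\frac23\log n+1$, the ball $U(X_m,3w(X_m))$ holds at most $CB/w(X_m)^2$ observations.

Since $0\le Z\le dnM_n^2$, the exceptional event is negligible in the moment calculations below.

*Mean.* Condition on $X_i=x\in A$ and on all distances $r_j=|X_j-x|$. This determines row $i$ of $\pi$. If $r_j=r\le2w(x)$, the direction $\xi=(X_j-x)/r$ has density

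$$1-r\,\xi\cdot\nabla V(x)+O(n^{o(1)}r^2)$$

with respect to the uniform distribution on the sphere. Also,

$$(\varphi(x+r\xi)-\varphi(x))^2=r^2(\xi\cdot\nabla\varphi)^2+r^3(\xi\cdot\nabla\varphi)(\xi^\top\nabla^2\varphi\,\xi)+O(n^{o(1)}r^4).$$

The terms that are odd in $\xi$ integrate to zero. The conditional expectation of this square is therefore $r^2\big(|\nabla\varphi(x)|^2/d+O(n^{o(1)}r^2)\big)$. By equality in (4), that of $e_i(\varphi)$ is $|\nabla\varphi(x)|^2+O(n^{o(1)}w(x)^2)$. Integrating over $A$ gives

$$|\mathbb EZ/n-\mathcal E(\varphi)|\le n^{-2/(d+2)+o(1)}.$$

*Variance.* Let $Z^{(m)}$ be computed without $X_m$, with the same budget. Deleting $X_m$ frees the amount $\pi_{im}|X_i-X_m|^2$ in row $i$. The other weights in that row can only increase, and their added cost is at most this amount. Consequently,

$$|Z-Z^{(m)}|\le dM_n^2\Big(1+\frac1B\sum_{X_i\in A}\pi_{im}|X_i-X_m|^2\Big).$$

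Outside the exceptional event, all contributing $X_i$ lie in $U(X_m,3w(X_m))$, and the right side is at most $CM_n^2$. The Efron–Stein inequality $\operatorname{Var}Z\le\sum_m\mathbb E(Z-Z^{(m)})^2$ (Boucheron et al., 2013, Theorem 3.1) gives $\operatorname{Var}(Z/n)\le n^{-1+o(1)}$. Since $1/2\ge2/(d+2)$, Chebyshev's inequality finishes the proof. □

### A.5 Proof of Theorem 4.1

Fix $k$ and a small $\theta>0$, and put $r=n^{-1/(d+2)+\theta}$. Let $m>k$ be a constant to be chosen. Chebyshev's inequality, Lemma A.5 and polarization give, w.h.p.,

$$\langle\varphi_a,\varphi_{a'}\rangle_n=\delta_{aa'}+O(r^2),\qquad\mathcal E_n(\varphi_a,\varphi_{a'})=\lambda_a\delta_{aa'}+O(r^2)\qquad(a,a'<m).\tag{18}$$

The min-max principle yields $\lambda_{k,n}\le\lambda_k+Cr^2$. Since $\mathcal E(\mathcal Iu,\varphi_a)=\lambda_a\langle\mathcal Iu,\varphi_a\rangle$, (12) also gives

$$|\mathcal E_n(u,\varphi_a)-\lambda_a\langle u,\varphi_a\rangle_n|\le Cr\|u\|_*\qquad(a<m).\tag{19}$$

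Let $z\in\mathbb R^n$ be orthogonal to $\varphi_0,\dots,\varphi_{m-1}$. Expanding $\mathcal Iz$ in eigenfunctions and using (12), we get

$$\|\mathcal Iz\|^2\le mr^2\|z\|_*^2+\mathcal E(\mathcal Iz)/\lambda_m.$$

By (11), $\|z\|_n^2\le(C/\lambda_m+o(1))\|z\|_*^2$, with $C$ independent of $m$. We can therefore choose $m$ so that

$$\mathcal E_n(z)-\lambda_k\|z\|_n^2\ge\tfrac12\|z\|_*^2.$$

Consider $u=\psi+z$, with $z$ as above and $\psi$ in the span of $\varphi_k,\dots,\varphi_{m-1}$. These vectors form a subspace of codimension $k$. By (18) and (19),

$$\mathcal E_n(u)-\lambda_k\|u\|_n^2\ge-Cr^2\|\psi\|_n^2-Cr\|\psi\|_n\|z\|_*+\tfrac12\|z\|_*^2\ge-C'r^2\|u\|_n^2.$$

Hence $\lambda_{k,n}\ge\lambda_k-C'r^2$, which proves part 1.

For part 2, let $c_j$ be the coefficients of $\varphi$ in an orthonormal eigenbasis of $\mathcal L_n$. Taking the supremum over $u$ in (19), applied to $\varphi$, gives

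$$\sum_j\frac{(\lambda_{j,n}-\lambda)^2}{1+\lambda_{j,n}}\,c_j^2\le Cr^2.$$

By part 1 and the ordering of the eigenvalues, $|\lambda_{j,n}-\lambda|\ge c(1+\lambda_{j,n})$ for all $j$ with $\lambda_j\ne\lambda$. Therefore $\|\varphi-\Pi_n\varphi\|_*^2\le Cr^2$. □

### A.6 Proof of Theorem 4.2

**Part 1.** Choose an upper slope $\kappa$ and positive numbers $a,a',g$ with

$$\limsup\sqrt b/L<a<a',\qquad\kappa a'<g<(d-1)/2.$$

We show that the number of connected components tends to infinity in probability. Increasing $B$ only adds edges, so we may assume $b=a^2L^2$. Lemma A.2 then applies.

Inside a slightly narrower cone than the one associated with $\kappa$, choose at least $c(\log n/L^2)^{d-1}$ points $z$ on $\{H=gL\}$ such that the balls $U(z,L^2/\ell)$ are disjoint. For each, choose $z'$ on the same level set with $|z-z'|=a'L/\ell$. This is possible because the level set is connected. On each of these balls, $|\nabla H|\le(\kappa+o(1))\ell$.

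Fix a small $g'\in(0,g-\kappa a')$. Call $z$ *good* if $U(z,L^2/\ell)\cap\{H\ge g'L\}$ contains exactly two observations, one in $U(z,1/\ell)$ and one in $U(z',1/\ell)$. The expected number of observations in this region is at most $CL^{2d}be^{-g'L}\to0$.

The total variation distance between $\operatorname{Bin}(n,p)$ and $\operatorname{Poi}(np)$ is at most $p$ (Barbour and Hall, 1984). Since $\mathbb P(H\ge0)\to0$, we may count good points as if the sample in $\{H\ge0\}$ were a Poisson process of intensity $nf$. The points $z$ are then good independently, each with probability at least $ce^{-2gL}$. As $2g<d-1$, the number of good points tends to infinity in probability.

Consider the pair at a good $z$. Every point within $(a'L+2)/\ell$ of either member has height at least $(g-\kappa a'-o(1))L>g'L$. The members are therefore each other's nearest neighbors. Their distance exceeds $\sqrt B=aL/\ell$, so each spends its whole budget on the other.

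Any other observation with an edge to the pair lies within $O(L/\ell)$ of $z$, and so has height below $g'L$. By Lemma A.2, its edges reach height at most $C(g'L+1)$. This is less than $gL/2$ if $g'$ is small, a contradiction. Each good pair is thus a connected component.

**Part 2.** Put $\beta=\log B$, so that $c\ell\le\beta\le\log n$. Let $R=c_2\beta/\ell$, with $c_2$ so small that $V$ varies by at most $\beta/4$ over distances up to $2R$ in $D$. Note that $R$ is bounded below by a positive constant.

We claim that, for a small constant $s\in(0,1/4]$, w.h.p.

$$V(X_j)\le\log n-(1-s)\beta\quad\Longrightarrow\quad R_j\le2R.\tag{20}$$

Let $A=\{V\le\log n-(1+s)\beta\}$. Grid cubes within distance $2/\ell$ of $A$ have expected count at least $c\ell^{-d}Be^{s\beta}\gg b$. W.h.p. they all hold at least $2b$ observations. As in Lemma A.2, it suffices to find a point of such a cube at distance between $2/\ell$ and $R$ from $X_j$. This settles the case $X_j\in A$.

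Suppose next that $X_j\notin A$ and $|X_j|\ge R$. Then $|X_j|\ge c(\log n)^{1/\alpha}$. Indeed, $V(X_j)\ge\frac38\log n$ if $\beta\le\frac12\log n$, and $R\ge c(\log n)^{1/\alpha}$ otherwise. Moving a distance $R/2$ toward the origin lowers $V$ by at least $c\ell R\ge2s\beta$, for small $s$, and so reaches $A$.

Finally, if $|X_j|<R$, then $U(X_j,2R)$ contains a fixed ball about the origin. By the law of large numbers, the observations in that ball have total squared distance at least $cn$ from every point. Since $B=o(n)$, this proves (20).

Let $O$ be the set of observations with $V(X_j)>\log n-(1-s)\beta$. The expected number of them in $D$ is at most $\operatorname{vol}(D)Be^{-s\beta}$, so w.h.p. $|O|\le Be^{-s\beta/2}$. The expected number of observations with $V\ge\log n-\beta/4$ is at least $c\ell^{-d}e^{\beta/4}\to\infty$. W.h.p. we can select $k+1$ of them.

A selected observation $X_i$ is at distance greater than $2R$ from every observation outside $O$. By (20), it receives no edge from them. By (4), it sends them total weight at most $B/(2R)^2$. Hence

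$$\sum_j(\pi_{ij}+\pi_{ji})\le2|O|+\frac B{4R^2}.$$

Every vector $u$ supported on the selected observations therefore satisfies

$$\mathcal E_n(u)\le2d\Big(2e^{-s\beta/2}+\frac1{4R^2}\Big)\|u\|_n^2\le C\frac{\ell^2}{\beta^2}\|u\|_n^2.$$

The min-max principle completes the proof. □

### A.7 Proofs of the corollaries

*Proof of Corollary 4.2.1.* If $\gamma=1/2$, then $b=a^2\ell^2$ satisfies (5). If $\gamma>1/2$, then $b\to0$ and part 1 of Theorem 4.2 applies. If $\gamma<1/2$, part 2 gives $\lambda_{k,n}\le C(\log n)^{-2/\alpha}$ w.h.p. □

*Proof of Corollary 4.2.2.* Let $q_a(x)=\frac12(x-\mu_a)^\top\Sigma_a^{-1}(x-\mu_a)$ correspond to component $a$. Then

$$V=\min_aq_a+O(1),\qquad\nabla V=\sum_ap_a\nabla q_a,$$

where $p_a(x)\le Ce^{V(x)-q_a(x)}$ are the posterior probabilities of the components. Assumption 4.1 follows with $\alpha=2$. It remains to show that $\kappa_-=\kappa_+=\sqrt2/\sigma$.

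We have $|\nabla q_a|^2\ge2q_a/\sigma^2$. Moving in the direction $-\nabla q_a(x)$, for an index $a$ minimizing $q_a(x)$, shows that $\kappa_-\ge\sqrt2/\sigma$.

Let $v$ be a unit eigenvector of some $\Sigma_a$ with eigenvalue $\sigma^2$. On a cone of small aperture $\delta$ about $v$,

$$V(x)=(1+O(\delta)+o(1))\frac{|x|^2}{2\sigma^2}\qquad\text{as }|x|\to\infty.$$

Components with $\Sigma_av\ne\sigma^2v$ have exponentially small $p_a$ there. The others satisfy $|\nabla q_a|=(1+O(\delta)+o(1))|x|/\sigma^2$. Letting $\delta\downarrow0$ gives $\kappa_+\le\sqrt2/\sigma$. The corollary now follows from Theorems 4.1 and 4.2 and the remark after the latter. □

## References

S. Armstrong and R. Venkatraman. Optimal convergence rates for the spectrum of the graph Laplacian on Poisson point clouds. Preprint, 2023.

A. D. Barbour and P. Hall. On the rate of Poisson convergence. *Mathematical Proceedings of the Cambridge Philosophical Society*, 95:473–480, 1984.

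T. Berry and J. Harlim. Variable bandwidth diffusion kernels. *Applied and Computational Harmonic Analysis*, 40:68–96, 2016.

T. Berry and T. Sauer. Consistent manifold representation for topological data analysis. *Foundations of Data Science*, 1:1–38, 2019.

J. Blanchet, Y. Kang, and K. Murthy. Robust Wasserstein profile inference and applications to machine learning. *Journal of Applied Probability*, 56:830–857, 2019.

S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

D. Burago, S. Ivanov, and Y. Kurylev. A graph discretization of the Laplace–Beltrami operator. *Journal of Spectral Theory*, 4:675–714, 2014.

J. Calder and N. García Trillos. Improved spectral convergence rates for graph Laplacians on ε-graphs and k-NN graphs. *Applied and Computational Harmonic Analysis*, 60:123–175, 2022.

F. Chazal, D. Cohen-Steiner, and Q. Mérigot. Geometric inference for probability measures. *Foundations of Computational Mathematics*, 11:733–751, 2011.

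X. Ding and Y. Hu. On the edge eigenvalues of sparse random geometric graphs. arXiv:2509.07372, 2025.

D. Fonseca, M. Junca, and M. Avella. Mode estimation via Optimal Transport metric. Manuscript.

N. García Trillos, M. Gerlach, M. Hein, and D. Slepčev. Error estimates for spectral convergence of the graph Laplacian on random geometric graphs toward the Laplace–Beltrami operator. *Foundations of Computational Mathematics*, 20:827–887, 2020.

N. García Trillos and D. Slepčev. A variational approach to the consistency of spectral clustering. *Applied and Computational Harmonic Analysis*, 45:239–281, 2018.

T. Kato. On the upper and lower bounds of eigenvalues. *Journal of the Physical Society of Japan*, 4:334–339, 1949.

V. A. Nguyen, S. Shafieezadeh-Abadeh, M.-C. Yue, D. Kuhn, and W. Wiesemann. Optimistic distributionally robust optimization for nonparametric likelihood approximation. *Advances in Neural Information Processing Systems*, 32, 2019.

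M. D. Penrose. Extremes for the minimal spanning tree on normally distributed points. *Advances in Applied Probability*, 30:628–639, 1998.

L. Pillaud-Vivien, F. Bach, T. Lelièvre, A. Rudi, and G. Stoltz. Statistical estimation of the Poincaré constant and application to sampling multimodal distributions. *International Conference on Artificial Intelligence and Statistics*, 2020.

D. Ting, L. Huang, and M. I. Jordan. An analysis of the convergence of graph Laplacians. *International Conference on Machine Learning*, 2010.

A. W. van der Vaart and J. A. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.

S. Zhang, G. Mordant, T. Matsumoto, and G. Schiebinger. Manifold learning with sparse regularised optimal transport. arXiv:2307.09816, 2023.
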